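# Minimax Empirical Bayes Regret Under Finite Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of not knowing a finitely supported prior in the normal means problem. On the line, with $n$ observations and at most $k$ atoms at unrestricted locations, $2\le k\le n/16$, the minimax total regret has order $k\log(n/k)\log\log(n/k)$. This holds with absolute constants in both the empirical Bayes and the compound formulation. In every fixed dimension $d\ge2$ the same rate holds for bounded $k$, and up to a factor $\log^3\min\{k,\log(n/k)\}$ in general. The plug-in rule of the unconstrained NPMLE misses this rate: under every fixed finite prior its regret is at least $c(\log n)^{1+d/2}$ for large $n$.

## 1 Introduction

In the normal means problem one observes independent $X_i\sim\mathcal N(\theta_i,\mathrm{Id}_d)$, $1\le i\le n$, and estimates the $\theta_i$ under squared error. If the means are drawn from a known prior, the posterior mean is optimal. Empirical Bayes methods, introduced by Robbins [Rob51, Rob56], try to do almost as well without knowing the prior, and their excess risk is called the regret. A standard method plugs in the nonparametric maximum likelihood estimator (NPMLE) of the prior [KW56].

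Finitely supported priors describe means that fall into a few clusters. The recent paper [Ano26] shows that under such a prior the NPMLE has at least $c(\log n)^{d/2}/\log\log n$ atoms, although its plug-in rule is known to be accurate up to logarithmic factors. This raises two statistical questions. How small can the regret be under a finite prior? Does the NPMLE lose anything by overfitting?

We answer the first question up to constants on the line, and in fixed dimension when the number of atoms is bounded. We then show that the NPMLE exceeds the minimax regret by a factor of order at least $(\log n)^{d/2}/\log\log n$. This is the same quantity that bounds its support size from below.

### Preliminaries and notation

Let $\phi$ be the standard normal density on $\mathbb R^d$. For a nonzero finite measure $G$, put $p_G=G*\phi$, let $P_G$ be the measure with this density, and set $m_G(x)=x+\nabla p_G(x)/p_G(x)$. When $G$ is a probability measure, $m_G$ is the posterior mean, and $\operatorname{mmse}(G)$ denotes its Bayes risk. We write $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $x_+=\max\{x,0\}$.

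The minimax empirical Bayes regret is
$$
\operatorname{Reg}^{\rm EB}_{n,d}(k)=\inf_{\hat\theta}\sup_{|\operatorname{supp}G|\le k}\Big\{\mathbb E\sum_{i=1}^n|\hat\theta_i-\theta_i|^2-n\operatorname{mmse}(G)\Big\},
$$
where the $\theta_i$ are i.i.d. from $G$. By orthogonality, the expression in braces equals
$$
\mathbb E\sum_{i=1}^n|\hat\theta_i-m_G(X_i)|^2. \tag{1.1}
$$

In the compound problem $\theta=(\theta_1,\dots,\theta_n)$ is deterministic, with empirical distribution $G_\theta$. The compound regret of $\hat\theta$ is $\mathbb E\sum_i|\hat\theta_i-\theta_i|^2-n\operatorname{mmse}(G_\theta)$. It compares $\hat\theta$ with the best rule that applies one fixed function to every observation. Let $\operatorname{Reg}^{\rm comp}_{n,d}(k)$ be its minimax value over all $\theta$ with at most $k$ distinct entries. Since $\operatorname{mmse}$ is concave, averaging over $\theta\sim G^{\otimes n}$ gives
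$$
\operatorname{Reg}^{\rm EB}_{n,d}(k)\le \operatorname{Reg}^{\rm comp}_{n,d}(k). \tag{1.2}
$$

We assume no bound on the atoms, no separation, and no lower bound on the weights. Constants $c,C$ may vary between occurrences, and $L_0$ is a sufficiently large constant. They depend only on $d$, except in Theorem 1.3 and Section 4, where they may also depend on the fixed prior.

### Minimax regret on the line

**Theorem 1.1.** *There are absolute constants $0<c<C<\infty$ such that, for all integers $2\le k\le n/16$,*
$$
c\,k\log\frac nk\log\log\frac nk\le \operatorname{Reg}^{\rm EB}_{n,1}(k)\le\operatorname{Reg}^{\rm comp}_{n,1}(k)\le C\,k\log\frac nk\log\log\frac nk .
$$
*Moreover, for each $n\ge16$ there is one estimator whose compound regret is at most $Ck\log n\log\log n$ for every $k$ and every $\theta\in\mathbb R^n$ with at most $k$ distinct entries.*

A single unknown atom costs bounded regret, but two already cost $\log n\log\log n$. The last assertion shows that $k$ need not be known when $2\le k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

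Write $L=\log(n/k)$. The lower bound uses the perturbations of [Ano26]. Beside a heavy atom there are about $\sqrt L$ nearly orthogonal ways to add a light atom at distance of order $\sqrt L$. Telling them apart requires $\log L$ units of information, and each unit costs $L$ in regret.

For the upper bound, we first estimate the density with squared Hellinger error $k\log L/n$. The main difficulty is to convert this to regret while losing only a factor $L$, uniformly in $k$. We prove a Bernstein inequality for differences of mixtures in which the factor $L$ is multiplied by a position-dependent weight. The weight is not uniformly bounded, but it is large on only $O(k)$ intervals of length $L^{-1/2}$. Our estimator is a sparse prior that also matches the data on short intervals, which prevents its error from concentrating there. We make no claim that it is efficiently computable.

### Higher dimensions and the NPMLE

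Applying the Bernstein inequality along lines gives the next result. It is sharp for bounded $k$ and leaves a gap when $k$ grows.

**Theorem 1.2.** *Fix $d\ge2$. For $2\le k\le n/16$ and $L=\log(n/k)$,*
$$
c\,kL\log L\le \operatorname{Reg}^{\rm EB}_{n,d}(k)\le\operatorname{Reg}^{\rm comp}_{n,d}(k)\le C_d\,kL\log L\cdot\log^3\min\{k,L\}.
$$

An NPMLE is a maximizer of $\sum_i\log p_G(X_i)$ over all probability measures $G$ on $\mathbb R^d$.

**Theorem 1.3.** *Fix $d\ge1$ and a finitely supported prior $G_0$ on $\mathbb R^d$. Let the $\theta_i$ be i.i.d. from $G_0$, and let $\widehat G_n$ be any measurable choice of NPMLE. There is $c_{G_0,d}>0$ such that, for all large $n$,*
$$
\mathbb E\sum_{i=1}^n|m_{\widehat G_n}(X_i)-\theta_i|^2-n\operatorname{mmse}(G_0)\ge c_{G_0,d}\,(\log n)^{1+d/2}.
$$

For fixed $k\ge2$ and $d$, the minimax regret has order $\log n\log\log n$. So at every fixed finite prior, even a point mass, the NPMLE does worse than the minimax procedure does in its worst case. The optimality conditions force the NPMLE to follow the noise in a positive fraction of $(\log n)^{d/2}$ directions, and each direction costs $\log n$. We do not prove a matching upper bound for the NPMLE.

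### Related literature

Jiang and Zhang [JZ09] bounded regret by squared Hellinger distance with a loss of three logarithmic factors. For means with $k$ distinct values, Saha and Guntuboyina [SG20] bounded the total squared distance from the NPMLE plug-in to the oracle rule by $k$ times a power of $\log n$. They gave a minimax lower bound of order $k$.

Zhang and Volgushev [ZV26] obtained the parametric rate for the posterior mean under a finite prior when both the prior and the NPMLE are confined to a known compact set. Their constant depends on that set and on $k$. In the compact setting the fitted support is also bounded in probability [HSW26]. Our lower bounds show that no procedure has the parametric rate uniformly over unrestricted atoms.

For arbitrary priors on a fixed compact interval, the minimax total regret has order $(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu [PW21], who also note the comparison (1.2). The upper bound is due to Chen and Wu [CW26], who introduced weighted Bernstein inequalities into this problem; theirs is the closest earlier work to Section 2. Our inequality needs no tail assumption and tracks the number of atoms. Its unbounded weight is analogous to the logarithm in the Markov–Bernstein inequality for $e^{-|x|}$ [NT86].

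The pilot estimator uses the testing method of Le Cam and Birgé [LC73, Bir06]. Local entropy bounds for mixtures with bounded means appear in [GvH14, DWYZ23]. We instead use the principle that polynomial images have small entropy [War68, YC04]. Matching the data on many intervals is borrowed from multiscale inference [DS01].

## 2 Bernstein Inequalities and Regret

This section is deterministic and one-dimensional. Its outcome is Proposition 2.4, which bounds the distance between two Bayes rules by a global Hellinger distance and by discrepancies on short intervals. Throughout, $L\ge L_0$ and $R=\sqrt L$.

### 2.1 Local Estimates for Exponential Sums

The first lemma is a form of Turán's inequality [Tur84].

**Lemma 2.1.** *Let $g(z)=\sum_{j=1}^Nc_je^{a_jz}$ with distinct $a_j\in[-A,A]$ and $1\le N\le\ell$. Then $\sup_{|z|\le\ell}|g(z)|^2\le e^{C_A\ell}\int_0^\ell|g(t)|^2dt$.*

*Proof.* Fix $s\in[0,1]$, and put $w=z-s$ and $\lambda_j=e^{a_j}$. Let $\sum_{m<N}\gamma_m\lambda^m$ interpolate $\lambda\mapsto\lambda^w$ at the $\lambda_j$. A divided difference of order $m<N$ is at most
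$$
\sup_{e^{-A}\le\lambda\le e^A}\Big|\binom wm\lambda^{w-m}\Big|\le2^{3\ell+1}e^{3A\ell}
$$
in modulus. Newton's formula therefore gives $\sum_m|\gamma_m|\le e^{C_A\ell}$. Since $g(z)=\sum_m\gamma_mg(s+m)$, the claim follows from Cauchy–Schwarz and integration over $s$. $\square$

Such a growth bound yields a weighted derivative bound whose constant is a logarithmic potential.

**Lemma 2.2.** *Let $\ell\ge4$ and $M>0$, and let $V\in C^2[-\ell,\ell]$ be convex with $|V'|\le A$. Let $g$ be entire and real on $\mathbb R$, with*
$$
\int_{-\ell}^\ell\frac{g^2e^{-V}}{1+t^2}\,dt\le M,\qquad \sup_{|z|\le\ell}|g(z)|^2e^{-V(0)}\le e^{A\ell}M.
$$
*Put $\Omega=1+\int_1^\ell\{V(t)+V(-t)-2V(0)\}t^{-2}dt$. Then $g'(0)^2e^{-V(0)}\le C_A\Omega^3M$, and*
$$
0\le\Omega-1\le\min\Big\{2A\log\ell,\ \int_{-\ell}^\ell\log\frac{\ell}{|s|}\,V''(s)\,ds\Big\}. \tag{2.1}
$$

*Proof.* The identity $V(t)+V(-t)-2V(0)=\int(t-|s|)_+V''(s)\,ds$ gives (2.1).

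Normalize $V(0)=0$ and $M=1$. Put $\tilde g(z)=g(z)e^{-V'(0)z/2}$, $\tilde V(t)=V(t)-V'(0)t$, and $F=g^2e^{-V}=\tilde g^2e^{-\tilde V}$. Then $0\le\tilde V(t)\le2A|t|$, and $|\tilde g|^2\le e^{2A\ell}$ on $|z|\le\ell$.

Let $z=x+iy$ with $|z|\le1/\Omega$ and $y>0$. Let $\varpi$ be harmonic measure at $z$ for the upper half-disc of radius $\ell$. The arc has mass $\frac2\pi\arg\frac{\ell+z}{\ell-z}\le Cy/\ell$. On the diameter, the density of $\varpi$ is at most the half-plane Poisson kernel. It is thus at most $C/\{y(1+t^2)\}$ everywhere, and at most $Cy/t^2$ for $|t|\ge2$. Subharmonicity and Jensen's inequality give
$$
\log|\tilde g(z)|^2\le\log\Big(1+\int_{-\ell}^\ell F\,d\varpi\Big)+\int_{-\ell}^\ell\tilde V\,d\varpi+C_A\le\log\frac Cy+Cy\Omega+C_A .
$$
By reflection, $|\tilde g(z)|\le C_A|y|^{-1/2}$ on the circle $|z|=1/\Omega$. This singularity is integrable, so Cauchy's formula gives $|\tilde g(0)|+|\tilde g'(0)|\le C_A\Omega^{3/2}$. $\square$

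### 2.2 A Bernstein Inequality for Mixtures

Let $G,H$ be nonzero finite measures on $\mathbb R$ whose supports together contain $K<\infty$ points. Put $\mu=(G+H)(\mathbb R)$, $p=p_G$, $q=p_H$ and $f=p-q$. Define
$$
\kappa(x)=\frac1{\pi\cosh x},\qquad\Lambda=(G+H)*\kappa,\qquad B=p+q+e^{-L}\Lambda .
$$
Then $\int\Lambda=\mu$, $B\le C\Lambda$ and $|\Lambda'|\le\Lambda$. Also
$$
(1+|x|)\phi(x)\le Ce^{-2L}\kappa(x)\qquad\text{for }|x|\ge4R. \tag{2.2}
$$
By (2.2), the kernel $\phi+e^{-L}\kappa$ has logarithmic derivative $O(R)$. Every translate of $\phi$ or $\kappa$ becomes log-convex when multiplied by $e^{x^2/2}$, and sums of log-convex functions are log-convex. Hence
$$
|(\log B)'|\le CR,\qquad(\log B)''\ge-1. \tag{2.3}
$$

**Lemma 2.3.** *There is a function $W\ge1$ such that*
$$
\int\frac{f'^2}B\le CL\int W\frac{f^2}B+CL\mu e^{-L}. \tag{2.4}
$$
*It satisfies $W(x)\le3W(x')$ whenever $|x-x'|\le1/R$, and*
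$$
W\le C\log^3\min\{K+3,L\},\qquad\int(W-1)^2\le CK/R .
$$

*Proof.* Fix $x_0$. Let $N$ be the number of support points within distance $5R$ of $x_0$, and let $f_0$ be their contribution to $f$. By (2.2), for $|x-x_0|\le R$,
$$
\frac{(f-f_0)^2+(f'-f_0')^2}{B}(x)\le Ce^{-3L}\Lambda(x)\le Ce^{-2L}\Lambda(x_0). \tag{2.5}
$$
Let $\Pi(x)=R/\{\pi(1+R^2x^2)\}$ and $M(x_0)=(\Pi*(f^2/B))(x_0)+e^{-2L}\Lambda(x_0)$.

Suppose $N\ge1$. Put $\ell=\min\{N+3,L\}$ and
$$
g(t)=f_0(x_0+t/R)\,e^{t^2/(2L)},\qquad V(t)=\log B(x_0+t/R)+t^2/L .
$$
Then $g$ is a sum of at most $N$ exponentials with exponents in $[-5,5]$, and $g^2e^{-V}=(f_0^2/B)(x_0+t/R)$. By (2.3), $V$ is convex with $|V'|\le C$ on $[-\ell,\ell]$.

By (2.5), the first hypothesis of Lemma 2.2 holds with $M=CM(x_0)$. If $\ell=N+3$, the second follows from Lemma 2.1. If $\ell=L$, it follows from $|g(z)|\le e^{5L}B(x_0)$ and $B(x_0)\le Ce^{2L}M(x_0)$. Since $f_0'(x_0)=Rg'(0)$, Lemma 2.2 and (2.5) give
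$$
f'(x_0)^2/B(x_0)\le CL\,\Omega(x_0)^3M(x_0). \tag{2.6}
$$
If $N=0$, then (2.5) gives (2.6) with $\Omega(x_0)=1$.

Set $W=\Pi*\Omega^3$. By (2.1), $\Omega\le C\log\min\{K+3,L\}$, which bounds $W$. Integrating (2.6) gives (2.4). The comparison of $W(x)$ with $W(x')$ is inherited from $\Pi$.

It remains to bound $\int(W-1)^2$. Partition $\mathbb R$ into intervals $J$ of length $R$, and let $N_J$ count the support points within $5R$ of $J$. Then $\sum_JN_J\le12K$, and $\Omega=1$ on $J$ if $N_J=0$. By (2.3), the measure $\nu(dx)=\{(\log B)''+2\}\,dx$ is positive and gives mass at most $CR$ to the concentric interval $3J$. If $N_J\ge1$, then (2.1) gives
$$
\Omega(x_0)-1\le\frac1R\int_{3J}\Big(\log\frac{4N_J}{R|x-x_0|}\Big)_+\nu(dx),\qquad x_0\in J .
$$
By Minkowski's inequality, $\int_J(\Omega-1)^s\le CN_J/R$ for $s\in\{2,6\}$. Summing over $J$ gives $\int(W-1)^2\le\int(\Omega^3-1)^2\le CK/R$. $\square$

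### 2.3 From Densities to Bayes Rules

Let $[\,\cdot\,]$ denote clipping to $[-\sqrt{2L},\sqrt{2L}]$, and put $m_H^L(x)=x+[p_H'(x)/p_H(x)]$. Let $\mathcal D$ be the family of dyadic intervals with length in $[L^{-2},1]$. For probability measures $P,Q$ and $\tau\ge0$, define
$$
\operatorname{Dev}_\tau(P,Q)=\sum_{I\in\mathcal D}\Big(\big(\sqrt{P(I)}-\sqrt{Q(I)}\big)^2-\tau\Big)_+ .
$$
For any third probability measure $S$,
$$
\operatorname{Dev}_{4\tau}(P,Q)\le2\operatorname{Dev}_\tau(P,S)+2\operatorname{Dev}_\tau(S,Q). \tag{2.7}
$$

**Proposition 2.4.** *In the setting of Section 2.2,*
$$
\int(m_H^L-m_G)^2p\le CL\log^3\min\{K+3,L\}\,\big\{h^2(p,q)+\mu e^{-L}\big\}. \tag{2.8}
$$
*If $G$ and $H$ are probability measures, then for every $\tau\ge0$,*
$$
\int(m_H^L-m_G)^2p\le CL\big\{h^2(p,q)+K\tau+L\operatorname{Dev}_\tau(P_G,P_H)+e^{-L}\big\}. \tag{2.9}
$$

*Proof.* Write $h=h(p,q)$, so that $\int f^2/B\le2h^2$. The score $p'/p$ is a conditional expectation of a standard normal variable. Jensen's inequality gives $\int(p'/p-[p'/p])^2p\le C\mu e^{-L}$. Applied to both $p$ and $q$, it also gives $\int f'^2/B\le2\mu$.

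Let $E=\{\min(p,q)\ge B/4\}$. The derivative of $v\mapsto[u/v]$ is at most $\sqrt{2L}/v$ in modulus, so on $E$,
$$
\big|[p'/p]-[q'/q]\big|\le4\big(|f'|+\sqrt{2L}\,|f|\big)/B .
$$
Off $E$, either $p\le4e^{-L}\Lambda$ or $\max(p,q)\ge2\min(p,q)$. Thus $\int_{E^c}p\le C(h^2+\mu e^{-L})$. Together these bounds give
$$
\int(m_H^L-m_G)^2p\le C\int\frac{f'^2}B+CL(h^2+\mu e^{-L}). \tag{2.10}
$$
Lemma 2.3 now proves (2.8).

For (2.9), partition $\mathbb R$ into dyadic cells $I$ of one length in $(1/(2R),1/R]$. On each cell, $B$ and $W$ vary by bounded factors. Put $W_I=\inf_IW$. The cells with $W_I\le2$ contribute at most $Ch^2$ to $\int Wf^2/B$. The other cells satisfy
$$
\sum_{I:\,W_I>2}W_I^2\le8R\int(W-1)^2\le CK .
$$

Split each such cell into $n_I$ equal dyadic intervals $I'$, where $T\sqrt{W_I}\le n_I<2T\sqrt{W_I}$ and $T$ is a large constant. For $L\ge L_0$ these intervals belong to $\mathcal D$, and $W_I\le L$. The Poincaré inequality $\int_{I'}f^2\le|I'|^{-1}(\int_{I'}f)^2+|I'|^2\int_{I'}f'^2$ gives
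$$
\int_IW\frac{f^2}B\le CW_I\sum_{I'\subset I}\big(\sqrt{P_G(I')}-\sqrt{P_H(I')}\big)^2+\frac C{T^2L}\int_I\frac{f'^2}B .
$$
Since $\sum_IW_In_I\le CTK$, the first terms sum to at most $CTK\tau+CL\operatorname{Dev}_\tau(P_G,P_H)$. For large $T$, the second terms are absorbed by the finite left side of (2.4). Now apply (2.10). $\square$

## 3 Minimax Regret

This section proves Theorems 1.1 and 1.2. Proposition 3.3 constructs a pilot density, Proposition 3.4 turns it into an estimator of the means, and Proposition 3.5 gives the lower bound.

### 3.1 A Pilot Density

Here $d$ is fixed and arbitrary, $L\ge L_0$, and $R=\sqrt L$. We use Warren's theorem [War68]: $J\ge N$ real polynomials of degree at most $m$ in $N$ variables realize at most $(4emJ/N)^N$ sign vectors in $\{\pm1\}^J$.

**Lemma 3.1.** *Let $F$ be a polynomial map of degree at most $m$ from $\mathbb R^N$ to a real Hilbert space. For $m,A\ge1$, a $\delta$-separated subset of $F(\mathbb R^N)$ lying in a ball of radius $A\delta$ has at most $(CmA)^{2N}$ points.*

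*Proof.* Center the ball at zero, and suppose there are $M\ge2$ points. In the finite-dimensional span of $F(\mathbb R^N)$ take a standard Gaussian vector $\xi$, and let $\eta\sim\mathcal N(0,A^2\delta^2)$ be independent. For two of the points, the angle between $(y,A\delta)$ and $(y',A\delta)$ has sine at least $1/(2A)$. So the hyperplane $\langle\xi,\cdot\rangle+\eta=0$ separates them with probability at least $1/(2\pi A)$.

By a union bound, some $J=\lceil4\pi A\log M\rceil$ hyperplanes avoid all the points and separate all pairs. If $J<N$, then $M\le2^N$. Otherwise Warren's theorem gives $e^s\le CmAs$ for $s=N^{-1}\log M$, whence $e^{s/2}\le CmA$. $\square$

Let $S$ be a nonempty union of at most $9^dr$ cubes of side $2R$. Let $\mathcal M_r(S)$ consist of the probability densities $\sum_jw_j\phi(\cdot-a_j)$ with at most $2r$ terms, $a_j\in S$, and $e^{-L}\le rw_j\le1$. The $a_j$ may coincide.

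**Lemma 3.2.** *For $\delta\ge4e^{-L}$ and $A\ge1$, a $\delta$-separated subset of $\mathcal M_r(S)$ has at most $(LA)^{Cr}$ points in any Hellinger ball of radius $A\delta$.*

*Proof.* Cover the range of $(a,\log w)$ by $rL^C$ boxes of side $1/L$. A mixture determines a multiset of at most $2r$ boxes, and there are at most $L^{Cr}$ such multisets.

Fix one multiset, with an admissible reference point $(a_j^0,\log w_j^0)$ in each box. Its mixtures have the form $\sum_ju_je^{f_j}$, where
$$
u_j=w_j^0\phi(\cdot-a_j^0),\qquad f_j(x)=\beta_j\cdot(x-a_j^0)+\gamma_j,\qquad|\beta_j|+|\gamma_j|\le C/L .
$$
Put $\Gamma_t=\sum_ju_je^{tf_j}$ and $m=\lceil L\rceil$.

Faà di Bruno's formula writes $\partial_t^m\sqrt{\Gamma_t}$ as a sum over set partitions $\sigma$ of $\{1,\dots,m\}$. The term for $\sigma$ is $\sqrt{\Gamma_t}\prod_{b\in\sigma}(\partial_t^{|b|}\Gamma_t/\Gamma_t)$ times a coefficient of modulus at most $|\sigma|!$. Counting ordered partitions by their block sizes gives $\sum_\sigma|\sigma|!\le2^mm!$. Hölder's inequality for the probability weights $u_je^{tf_j}/\Gamma_t$ then gives
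$$
|\partial_t^m\sqrt{\Gamma_t}|\le2^mm!\Big(\sum_ju_je^{tf_j}f_j^{2m}\Big)^{1/2}.
$$
Since $\sum_jw_j^0\le2$, Gaussian moment bounds show that, for $0\le t\le1$, the $L^2$ norm of the right side is at most $m!\,(C\sqrt m/L)^m\le m!\,e^{-L}$.

By Taylor's theorem, $\sqrt{\Gamma_1}$ is within $e^{-L}$ in $L^2$ of a polynomial of degree below $m$ in the at most $2r(d+1)$ variables $(\beta_j,\gamma_j)$. Apply Lemma 3.1 and sum over the multisets. $\square$

Now let $n\ge12$, and fix $\theta$ with at most $k\le n$ distinct entries. Partition the indices uniformly at random into folds $A_1,A_2,A_3$ of fixed sizes $n_j\ge n/4$. Let $G_j$ be the empirical distribution of the means in $A_j$, and put $p_j=p_{G_j}$. Bounding $h^2$ by the chi-square divergence gives
$$
\mathbb Eh^2(G_j,G_\theta)\le k/n_j\le4k/n . \tag{3.1}
$$

**Proposition 3.3.** *There is a density $\tilde p$, computed from $L$ and the observations in $A_1\cup A_2$ without knowledge of $k$, such that*
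$$
\mathbb Eh^2(\tilde p,p_3)\le C\Big(\frac{k\log L}n+e^{-L}\Big).
$$

*Proof.* We first locate the atoms. Tile $\mathbb R^d$ by cubes of side $2R$. For each $r\le n$, select the $3^dr$ cubes containing the most observations from $A_1$. Let $S_r$ be the union of these cubes and their neighbors.

Call $i\in A_1$ an outlier if $\|X_i-\theta_i\|_\infty>2R$. The other observations occupy at most $3^dk$ cubes. So for $r=k$, the number of observations outside the selected cubes is at most the number of outliers. If $\theta_i\notin S_k$, then $i$ is an outlier or $X_i$ lies outside the selected cubes. Hence $\mathbb EG_1(S_k^c)\le4de^{-2L}$. Also $G_2(S_k^c)\le2G_1(S_k^c)+2h^2(G_1,G_2)$.

Delete from $G_2$ the atoms outside $S_k$ and those of weight below $e^{-L}/k$. Renormalize, and split each atom of weight $w$ into $\lceil kw\rceil$ equal parts. This produces a member of $\mathcal M_k(S_k)$ within squared Hellinger distance $2G_2(S_k^c)+2e^{-L}$ of $p_2$. If nothing remains, every member satisfies this bound. Thus, by (3.1),
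$$
\mathbb Eh^2(p_2,\mathcal M_k(S_k))\le C(k/n+e^{-L}). \tag{3.2}
$$

Next we construct tests. For positive densities $q,q'$, put $q_1=(2q+q')/3$, $q_2=(q+2q')/3$, $\psi_{q,q'}=\sqrt{q_2/q_1}$ and $\eta=h(q_1,q_2)$. Then $\eta^2\ge h^2(q,q')/18$. Writing $q=q_1+(q_1-q_2)$ shows that $\int q(\psi_{q,q'}-1)\le-\eta^2/2$. For any density $p$, Cauchy–Schwarz gives $\int(p-q)(\psi_{q,q'}-1)\le h^2(p,q)+3\eta h(p,q)$.

Condition on the folds and on the data in $A_1$. If $h(q,q')\ge70h(p_2,q)$, these bounds and the AM–GM inequality give
$$
\mathbb E\prod_{i\in A_2}\psi_{q,q'}(X_i)\le\Big(\int p_2\psi_{q,q'}\Big)^{n_2}\le e^{-n_2h^2(q,q')/72}. \tag{3.3}
$$

Let $\mathcal N_r$ be a maximal $\delta_r$-separated subset of $\mathcal M_r(S_r)$, where $\delta_r^2=r/n+e^{-L}$. Say that $q'\in\mathcal N_{r'}$ beats $q\in\mathcal N_r$ if
$$
\sum_{i\in A_2}\log\psi_{q,q'}(X_i)\ge C_*(r'-r)\log L .
$$
Let $\rho(q)$ be the largest distance from $q$ to a candidate that beats it, and let $\tilde p$ minimize $\rho$ over the disjoint union of the $\mathcal N_r$.

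Let $q_0\in\mathcal N_k$ be closest to $p_2$. Of any two candidates at least one beats the other, so $h(\tilde p,q_0)\le\rho(q_0)$. By Lemma 3.2,
$$
\sum_{q\in\mathcal N_r}e^{-n_2h^2(q,q_0)/144}\le\sum_{j\ge0}\{L(j+1)\}^{Cr}e^{-j^2r/576}\le L^{C'r}.
$$
Take $C_*=C'+1$. For $t\ge70h(p_2,q_0)$, (3.3) and a union bound give
$$
\mathbb P\{\rho(q_0)>t\}\le L^{C_*k}e^{-n_2t^2/144}.
$$
Integrate this tail bound and use (3.2) to control $h^2(\tilde p,p_2)$. Then (3.1) allows $p_2$ to be replaced by $p_3$. $\square$

### 3.2 Multiscale Upper Bound

We now fit a sparse prior that is close to the pilot and agrees with the data on short intervals.

**Proposition 3.4.** *Let $d=1$, $n\ge12$ and $L\ge L_0$. There is an estimator, depending only on $n$ and $L$, whose compound regret is at most $CL(k\log L+ne^{-L})$ whenever $\theta$ has at most $k$ distinct entries.*

*Proof.* Let $\widehat P$ be the empirical distribution of the observations in $A_2$, and put $\tau=80\log L/n$. For a finitely supported prior $H$, define
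$$
\mathcal C(H)=h^2(p_H,\tilde p)+|\operatorname{supp}H|\,\tau+L\operatorname{Dev}_\tau(P_H,\widehat P).
$$
Among priors with rational atoms and weights, choose $\widehat H$ within $e^{-L}$ of the infimum. For a fixed support size, $\mathcal C$ is continuous in the parameters, so $\mathcal C(\widehat H)\le\mathcal C(G_3)+e^{-L}$. Set $\hat\theta_i=m_{\widehat H}^L(X_i)$ for $i\in A_3$, and treat the other folds by rotating their roles.

Given the folds and $\widehat H$, the risk on $A_3$ is
$$
n_3\operatorname{mmse}(G_3)+n_3\int(m_{\widehat H}^L-m_{G_3})^2p_3 . \tag{3.4}
$$
Concavity gives $\mathbb E\operatorname{mmse}(G_3)\le\operatorname{mmse}(G_\theta)$. By (2.9) with threshold $4\tau$, and by (2.7), the integral is at most $CL\{\mathcal C(G_3)+e^{-L}\}$. In view of Proposition 3.3, it suffices to prove
$$
L\,\mathbb E\operatorname{Dev}_\tau(P_{G_3},\widehat P)\le C(k/n+e^{-L}). \tag{3.5}
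$$

Put $P=P_{G_\theta}$ and fix $I\in\mathcal D$. Let $(Y,\lambda)$ be either $(n_2\widehat P(I),n_2P(I))$ or $(n_3P_{G_3}(I),n_3P(I))$. In both cases, the expectation of $e^{sY}$ given the folds is at most the product of $1+(e^s-1)\mathbb P\{X_i\in I\}$ over the relevant fold. Averaging over the fold with Maclaurin's inequality gives $\mathbb Ee^{sY}\le e^{\lambda(e^s-1)}$ for all real $s$.

Chernoff's bound now gives $\mathbb P\{(\sqrt Y-\sqrt\lambda)^2>u\}\le2e^{-u}$. If $\lambda\le1\le u$, we also have $((\sqrt Y-\sqrt\lambda)^2-u)_+\le e^{-u}(e^Y-1)$. Hence
$$
\mathbb E\big((\sqrt Y-\sqrt\lambda)^2-u\big)_+\le C\min\{1,\lambda\}e^{-u},\qquad u\ge1 .
$$

At most $CkL^3$ intervals of $\mathcal D$ come within $2R$ of an atom of $G_\theta$. At each of the $O(\log L)$ scales, the other intervals have total $P$-mass at most $2e^{-2L}$. Thus $\sum_I\min\{1,nP(I)\}\le C(kL^3+ne^{-L})$. Take $u=5\log L\le n_j\tau/4$, and apply (2.7) with $S=P$. This proves (3.5).

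Finally, averaging the estimator over the random partition makes it deterministic and does not increase its risk. $\square$

### 3.3 Lower Bound From Light Atoms

**Proposition 3.5.** *If $k\ge2$ and $L=\log(n/k)\ge L_0$, then $\operatorname{Reg}^{\rm EB}_{n,1}(k)\ge ckL\log L$.*

*Proof.* Put $J=\lfloor k/2\rfloor$, $\lambda=\sqrt L/4$, $M=\lfloor\lambda/3\rfloor\ge16$ and $\epsilon^2=J\log M/(4n)$. For $1\le j\le M$, define
$$
a_j=\lambda+3j,\qquad w_j=\epsilon e^{-a_j^2/2},\qquad H_j=(1-w_j)\delta_0+w_j\delta_{a_j}.
$$
Then $w_j\le1/2$ and $\operatorname{KL}(p_{H_j}\|\phi)\le w_j^2(e^{a_j^2}-1)\le\epsilon^2$. With $v_j(x)=\epsilon e^{a_jx-a_j^2}$,
$$
m_{H_j}=\frac{a_jv_j}{1-w_j+v_j},\qquad v_j(x)^2\phi(x)=\epsilon^2\phi(x-2a_j).
$$

On $I_j=[2a_j-1,2a_j+1]$ we have $v_j\le\epsilon e^{L/4+\sqrt L/2}\le1$, so $m_{H_j}\ge\lambda v_j/2$ there. Everywhere, $m_{H_l}\le4\lambda v_l$. Comparing the two rules on $I_j$ gives
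$$
\|m_{H_j}-m_{H_l}\|\ge\lambda\epsilon/3\qquad(j\ne l),
$$
where the norm is that of $L^2(\phi)$ restricted to $D=[0,4\lambda+1]$.

For $\mathbf j\in\{1,\dots,M\}^J$, let $G_{\mathbf j}$ be the average over $1\le b\le J$ of $H_{j_b}$ translated by $bT$. It has at most $k$ atoms, and $p_{G_{\mathbf j}}(bT+x)\ge\phi(x)/(2J)$. Choose $T$ so large that the sets $bT+D$ are disjoint and
$$
|m_{G_{\mathbf j}}(bT+x)-bT-m_{H_{j_b}}(x)|\le\lambda\epsilon/12\qquad\text{for all }x\in D,\ b,\ \mathbf j .
$$

Fix $i$. View $\hat\theta_i$ as $\hat m(X_i)$, where the function $\hat m$ depends on the other observations $X_{-i}$. Let $\hat\jmath_b$ index the rule $m_{H_j}$ nearest to $\hat m(bT+\cdot)-bT$. Then
$$
\int(\hat m-m_{G_{\mathbf j}})^2p_{G_{\mathbf j}}\ge\frac{\lambda^2\epsilon^2}{288J}\,\#\{b:\hat\jmath_b\ne j_b\}.
$$

Draw $\mathbf j$ uniformly. Independence of its coordinates and convexity of relative entropy give $\sum_bI(j_b;X_{-i})\le I(\mathbf j;X_{-i})\le n\epsilon^2=\frac14J\log M$. By Fano's inequality, the expected number of errors is at least $J/2$. Summing over $i$ in (1.1) gives regret at least $n\lambda^2\epsilon^2/576\ge ckL\log L$. $\square$

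*Proof of Theorem 1.1.* If $L=\log(n/k)\ge L_0$, combine Propositions 3.4 and 3.5 with (1.2).

Otherwise $k\asymp n$, and $\hat\theta_i=X_i$ gives the upper bound. For the lower bound, apply Proposition 3.5 with $\lfloor ne^{-L_0}\rfloor$ atoms if this number is at least two. If it is not, then $n$ is bounded, and point-mass priors already force total regret at least one.

For the last assertion, use Proposition 3.4 with $L=\log n$, or use $\hat\theta_i=X_i$ if $\log n<L_0$. $\square$

*Proof of Theorem 1.2.* Priors supported on one coordinate axis reduce the lower bound to Theorem 1.1.

For the upper bound we may again assume $L\ge L_0$. Choose a prior $\widehat H$ with at most $k$ atoms that minimizes $h^2(p_H,\tilde p)$ to within $e^{-L}$. Proposition 3.3 gives $\mathbb Eh^2(p_{\widehat H},p_3)\le Ck\log L/n$. On $A_3$ use the rule $x+[\nabla p_{\widehat H}/p_{\widehat H}]$, clipped coordinatewise.

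On any line parallel to a coordinate axis, $p_3$ and $p_{\widehat H}$ are one-dimensional mixtures whose finite mixing measures have at most $2k$ atoms in total. Apply (2.8) on each line, integrate over the lines, and sum over the $d$ axes. Inserting the result in (3.4) and rotating the folds completes the proof. $\square$

## 4 Regret of the NPMLE

This section proves Theorem 1.3. As in [Ano26], we work near an exposed atom of $G_0$. There the scores are used to build a competitor with large likelihood. Here we insert them into the optimality conditions of the NPMLE itself.

### 4.1 Scores Near an Exposed Atom

Translate so that $0$ is a vertex of the convex hull of $\operatorname{supp}G_0$. Write $p_0=p_{G_0}$ and $\hat p=p_{\widehat G_n}$, so that $p_0\ge c\phi$. Let $P_0$ be the law of an observation and $P_n$ the empirical law. Choose a cone $\mathcal K$ with nonempty interior such that $a\cdot t\le0$ and $a\cdot b\ge|a||b|/2$ for all $a,b\in\mathcal K$ and $t\in\operatorname{supp}G_0$.

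Put $\lambda=\beta\sqrt{\log n}$ for a small constant $\beta>0$. Let $\mathcal A$ be a maximal $1$-separated subset of $\{a\in\mathcal K:\lambda\le|a|\le2\lambda\}$, so $|\mathcal A|\asymp\lambda^d$. Define
$$
\phi_a=\phi(\cdot-a),\qquad g_a=\phi_a/p_0,\qquad Z_a=\sqrt n\,e^{-|a|^2/2}(P_ng_a-1),
$$
and the vector fields $\xi_a=|a|e^{-|a|^2/2}\,a\int_0^1g_{ta}\,dt$.

**Lemma 4.1.** *For $\beta\le1/4$ there is $c_0>0$ such that, for large $n$ and all $a\in\mathcal A$, $\mathbb P\{Z_a\ge c_0\}\ge c_0$. Moreover, $\sum_{a\in\mathcal A}\langle F,\xi_a\rangle^2\le C\|F\|^2$ for every vector field $F\in L^2(P_0)$.*

*Proof.* We have $\phi_a^2/\phi=e^{|a|^2}\phi_{2a}$, and $p_0\le C\phi$ on the unit ball around $2a$. Hence $P_0g_a^2\asymp e^{|a|^2}$. Also $P_0g_a^4\le Ce^{6|a|^2}$. It follows that $\mathbb EZ_a=0$, $\mathbb EZ_a^2\asymp1$ and $\mathbb EZ_a^4\le C+Ce^{4|a|^2}/n\le C$. Hölder's inequality gives $\mathbb E(Z_a)_+\ge c$, and Paley–Zygmund proves the first claim.

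For $y\ge1$, we have $y\int_0^1\!\int_0^1e^{sty}\,ds\,dt\le Ce^y/y$. Using $p_0\ge c\phi$ and $y=a\cdot b$, we get $0\le\langle\xi_a,\xi_b\rangle\le Ce^{-|a-b|^2/2}$. The Gram matrix therefore has bounded row sums, which proves the second claim. $\square$

### 4.2 Consequences of Optimality

Put $v=\sqrt{\hat p}-\sqrt{p_0}$ and $\epsilon_n=n^{-1/2}e^{\lambda^2/4}$. Let $\mathsf W_1$ denote the Wasserstein distance. Since $p_0\ge c\phi$,
$$
\int_{|x|\ge20\lambda}\phi_b\,p_0^{-1/2}\le Ce^{-2\lambda^2}\qquad\text{for }|b|\le2\lambda . \tag{4.1}
$$

**Lemma 4.2.** *For each fixed $\beta>0$, the following hold on an event $\mathcal E_n$ whose probability tends to one:*
$$
\|v\|_{C^2(\mathbb R^d)}\le\epsilon_n,\qquad\mathsf W_1(P_n,P_0)\le n^{-1/(d+3)},\qquad\max_{a\in\mathcal A}P_n\big[g_ap_0^{-1/2}\mathbf 1_{|x|\ge20\lambda}\big]\le e^{-\lambda^2}.
$$

*Proof.* By [SG20, Theorem 2.3], $\mathbb E\|v\|_2^2\le C(\log n)^{d+1}/n$. For every prior $G$ and multi-index $\alpha$, the chain rule and Hölder's inequality under the posterior give
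$$
|\partial^\alpha\sqrt{p_G}(x)|^2\le C_\alpha\int(1+|x-a|)^{2|\alpha|}\phi(x-a)\,dG(a)\le C_\alpha .
$$
The Gagliardo–Nirenberg inequality [Nir59] states that $\|\nabla^jv\|_\infty\le C\|v\|_2^{1-\vartheta}\|\nabla^rv\|_\infty^\vartheta$ for $j<r$ and $\vartheta=(j+d/2)/(r+d/2)$. Since $\epsilon_n=n^{-1/2+\beta^2/4}$, taking $r$ large proves the first bound.

The law $P_0$ has all moments, so $\mathbb E\mathsf W_1(P_n,P_0)\le Cn^{-1/(d+2)}$ by [FG15, Theorem 1]. Markov's inequality gives the second bound. The third follows from (4.1), Markov's inequality and a union bound. $\square$

*Proof of Theorem 1.3.* Work on $\mathcal E_n$, with $n$ large. Put
$$
u=1-p_0/\hat p=1-(1+v/\sqrt{p_0})^{-2},
$$
so that $u\le2\epsilon_np_0^{-1/2}$ everywhere. Let $0\le\chi\le1$ be smooth, equal to one on $|x|\le20\lambda$ and zero on $|x|\ge21\lambda$, with $|\nabla\chi|\le1$. Put $F=\chi^2|m_{\widehat G_n}-m_{G_0}|^2$, and note that $m_{\widehat G_n}-m_{G_0}=2\nabla\log(1+v/\sqrt{p_0})$.

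On the support of $\chi$, the functions $p_0^{-1/2}$ and $g_a$, with their first two derivatives, are bounded by $e^{C\lambda^2}=n^{C\beta^2}$, where $C$ does not depend on $\beta$. For small $\beta$ we therefore have $|v|\le\sqrt{p_0}/2$ and $|u|\le C\epsilon_np_0^{-1/2}$ there. The Lipschitz constants of $\chi g_au$ and $F$ are at most $\epsilon_nn^{C\beta^2}$ and $\epsilon_n^2n^{C\beta^2}$, respectively. After decreasing $\beta$, the Wasserstein bound gives
$$
|(P_n-P_0)[\chi g_au]|\le\epsilon_n,\qquad|(P_n-P_0)F|\le1/n . \tag{4.2}
$$

Moving mass from $\widehat G_n$ toward $\delta_a$ cannot increase the likelihood. Thus $P_n[\phi_a/\hat p]\le1$, which says $P_n[g_au]\ge P_ng_a-1$. By Lemma 4.2, $P_n[(1-\chi)g_au]\le2\epsilon_n$. Together with (4.2) and $|\int\chi u\phi|\le C\epsilon_n$, this yields
$$
\int\chi u\,(\phi_a-\phi)\ge n^{-1/2}e^{|a|^2/2}Z_a-C\epsilon_n .
$$

After integration by parts, the left side equals $\int_0^1\!\int a\cdot\nabla(\chi u)\,\phi_{ta}\,dx\,dt$. By (4.1), the part containing $\nabla\chi$ is $O(\epsilon_n)$. Hence, in $L^2(P_0)$,
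$$
\langle\chi\nabla u,\xi_a\rangle\ge|a|n^{-1/2}\big(Z_a-Ce^{-\lambda^2/4}\big).
$$
Let $N_+=\#\{a\in\mathcal A:Z_a\ge c_0\}$. Lemma 4.1 gives $\|\chi\nabla u\|^2\ge c\lambda^2N_+/n$.

Finally, $\nabla u=(p_0/\hat p)(m_{\widehat G_n}-m_{G_0})$, and $p_0/\hat p\le4$ on the support of $\chi$. So by (4.2), on $\mathcal E_n$,
$$
\sum_{i=1}^n|m_{\widehat G_n}(X_i)-m_{G_0}(X_i)|^2\ge nP_nF\ge c\lambda^2N_+-1 .
$$
By Lemma 4.1, $\mathbb E[N_+\mathbf 1_{\mathcal E_n}]\ge|\mathcal A|\{c_0-\mathbb P(\mathcal E_n^c)\}\ge c\lambda^d$. Now (1.1) shows that the regret is at least $c\lambda^{d+2}$. $\square$
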